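# Chaos on the plateau line of Stochastic Gradient Descent in high-dimensional two-layer neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the learning rate is proportional to the width, one-pass stochastic gradient descent (SGD) for two-layer networks is described in high dimension by the Saad–Solla equations. In the phase diagram of Veiga, Stephan, Loureiro, Krzakala and Zdeborová this scaling is the *plateau line*, where the risk is expected to settle at a level set by the noise. We show that the equations on this line are universal. For one fixed activation, every smooth flow on a closed manifold is reproduced, to any accuracy, on an invariant manifold that attracts the Gaussian initialization, at every student width. A local version holds for the classical error function. In particular, the equations have hyperbolic chaotic attractors. We deduce that the known error bound of order $e^{C\tau}/\sqrt d$ at time $\tau$ cannot be improved. On an open set of initial conditions, no deterministic prediction follows SGD beyond order $d\log d$ samples.

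## 1 Introduction

Much of what is known about SGD in two-layer networks comes from a reduction due to Saad and Solla [2] and to Biehl and Schwarze [3]. For Gaussian inputs in dimension $d\to\infty$, the overlaps between student and teacher units obey a closed system of ordinary differential equations (ODEs).

Veiga et al. [1] let the width $p\propto d^{\kappa}$ and the learning rate $\gamma\propto d^{-\delta}$ vary with the dimension. For $\kappa+\delta>0$ the ODEs are a gradient flow. For $-1/2<\kappa+\delta<0$ only a variance term survives. On the line $\kappa+\delta=0$ both terms are present, and [1] describes the outcome as an asymptotic plateau. On this line, their Theorem 3.1 bounds the expected distance between SGD and the ODEs after $\tau d$ samples by $e^{C\tau}\log(p)/\sqrt d$.

Two improvements suggest themselves. One would like to prove that a plateau is always reached. One would then hope to remove the factor $e^{C\tau}$, at least for generic initial conditions, since errors do not accumulate near a stable fixed point. We show that neither is possible. Our **main contributions** are the following.

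**C1** We construct a smooth Lipschitz activation for which the choice of teacher produces any prescribed flow, and any prescribed shape of the risk along it. This holds from Gaussian initialization, at any noise level, and for all student widths at once, including those for which the task is realizable.

**C2** We prove nearly matching upper and lower bounds on the predictability of SGD, along the whole plateau line. The lower bound applies to every prediction that does not see the data, even one that knows the initial weights.

**C3** We show that universality already holds for a single student unit with the activation $\operatorname{erf}(x/\sqrt2)$.

**Relation to previous work –** The ODE limit was proved in [4] and extended in [1, 5, 6, 7]. The variance term is known to move, create and destabilize fixed points [3, 5, 8]. Sensitivity to fluctuations over a time $\log d$ is also known near unstable fixed points, such as the unspecialized plateau [5, 9]. That mechanism requires the ODE trajectory to lie on a stable manifold. Ours acts on an attractor and survives any small change of the initial condition. We know of no earlier chaotic example for these equations.

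Chaudhari and Soatto [10] argued that anisotropic SGD noise creates circulating currents. Chaos caused by large steps in fixed dimension is studied in [11, 12]. Here the time step of the overlap process tends to zero, and the chaos belongs to its deterministic limit.

The idea that a rank-one feedback can make a gradient system arbitrarily complicated goes back to Fiedler and Poláčik [13]. Maass, Joshi and Sontag [14] used feedback to make neural circuits simulate scalar ODEs. We combine these ideas with Takens' embedding theorem [15] and with stabilization by a weighted Gramian [16]. The new step is to obtain the feedback from the variance term of SGD.

## 2 Setting

We use the model of [1]. Inputs are $x\sim\mathcal N(0,I_d)$. The teacher vectors $w_r^*/\sqrt d$, $r\le k$, span a subspace of dimension $n$. In an orthonormal basis of this subspace, let $b_r\in\mathbb R^n$ be their coordinates and $z\sim\mathcal N(0,I_n)$ those of $x$. A *teacher* is the list $b_1,\dots,b_k$, which does not depend on $d$. The two networks and the population risk are
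$$f=\frac1k\sum_{r=1}^k\sigma(b_r\cdot z),\qquad \hat f=\frac1p\sum_{j=1}^p\sigma(\lambda_j),\qquad \lambda_j=\frac{w_j\cdot x}{\sqrt d},\qquad \mathcal R=\frac12\mathbb E(f-\hat f)^2 .$$

**One-pass gradient descent –** Each step uses a fresh input and independent label noise $\zeta\sim\mathcal N(0,1)$:
$$w_j^{\nu+1}=w_j^\nu+\frac{\eta}{\sqrt d}\,\sigma'(\lambda_j)\,\mathcal E\,x,\qquad \mathcal E=f-\hat f+\sqrt\Delta\,\zeta,\qquad \eta=\frac\gamma p. \tag{1}$$
On the plateau line $\eta$ is a constant. The normalization $\eta=1$ of [1] is recovered by multiplying $\sigma$ by $\sqrt\eta$ and $\Delta$ by $\eta$.

**Order parameters –** The overlap matrix $\Omega$ is the Gram matrix of all weights divided by $d$. Its student–student block is $Q$ and its student–teacher block is $M$. Let $m_j\in\mathbb R^n$ be the component of $w_j/\sqrt d$ in the teacher subspace, and put $\rho_{jl}=Q_{jl}-m_j\cdot m_l$. Then $M_{jr}=m_j\cdot b_r$ and $\lambda_j=m_j\cdot z+g_j$, where $g\sim\mathcal N(0,\rho)$ is independent of $z$.

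With $t=\nu/d$ and $e=\eta\mathcal E$, the Saad–Solla equations $\dot{\bar\Omega}=\Psi(\bar\Omega)$ read
$$\dot m_j=\mathbb E[\sigma'(\lambda_j)\,e\,z],\qquad 
\dot\rho_{jl}=\underbrace{\mathbb E[(\sigma'(\lambda_j)g_l+\sigma'(\lambda_l)g_j)\,e]}_{\text{learning}}+\underbrace{\mathbb E[\sigma'(\lambda_j)\sigma'(\lambda_l)\,e^2]}_{\text{variance}}. \tag{2}$$
The initialization $w_j^0\sim\mathcal N(0,I_d)$ corresponds to $M=0$, $Q=I_p$. From there the solution keeps all $m_j$ equal, all $\rho_{jj}$ equal, and all off-diagonal $\rho_{jl}$ equal. We call the restriction of (2) to such states the *symmetric system*.

## 3 Main results

A compact invariant manifold of a flow is *normally attracting* if the following holds for some $T>0$. At every point, the time-$T$ map acts on the normal bundle with norm less than $\min(1,\mathfrak m^2)$, where $\mathfrak m$ is its smallest singular value on the tangent space.

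Throughout, $\mathcal M$ is a closed manifold of positive dimension, $X$ is a smooth vector field on it, and $\phi:\mathcal M\to\mathbb R$ is smooth.

**Definition 3.1.** A vector field $Y$ *$\varepsilon$-realizes* $X$ if there are $\theta>0$ and a $C^2$ embedding $\iota$ of $\mathcal M$ such that $\Lambda=\iota(\mathcal M)$ is a normally attracting invariant manifold of $Y$ and $\|\theta^{-1}\iota^*Y-X\|_{C^1}<\varepsilon$. We identify $\Lambda$ with $\mathcal M$. A function $R$ *displays* $\phi$ if $|aR+a'-\phi|<\varepsilon$ on $\Lambda$ for some constants $a>0$ and $a'$.

**Theorem 3.2 (Universality of the plateau line).** *There is a smooth Lipschitz activation $\sigma$ with the following property. For all $\mathcal M,X,\phi$, all $\varepsilon>0$ and all $\Delta\ge0$, there are a teacher and $\eta\in(0,\varepsilon)$ such that, for every $p\ge2$:*

1. *the symmetric system $\varepsilon$-realizes $X$ on a manifold $\Lambda_p$;*
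2. *the solution of (2) started at $M=0$, $Q=I_p$ converges to $\Lambda_p$;*
3. *on $\Lambda_p$ we have $|M_{j1}-\phi|<\varepsilon$, and the risk displays $\phi$.*

The teacher does not depend on $p$, so the task is realizable whenever $k$ divides $p$. Choosing a chaotic $X$ gives the lower bound.

**Theorem 3.3 (Limit of deterministic descriptions).** *Let $\sigma$ be as in Theorem 3.2, and let $\varepsilon\in(0,1/4)$ and $\Delta\ge0$. There are a teacher and constants $\eta,h,c,r,\tau_0>0$ with the following property. Fix $\kappa\ge0$ and $p_0$, and let $2\le p\le p_0d^\kappa$. Run (1) from any weights with $\|M^0\|_\infty\le r$ and $\|Q^0-I_p\|_\infty\le r$, and let $\bar\Omega$ solve (2) from $\Omega^0$.*

*(a) With probability $1-o(1)$,*
$$\|\Omega^\nu-\bar\Omega(\nu/d)\|_\infty\le d^{-1/2+\varepsilon}\,e^{(1+\varepsilon)h\nu/d}$$
*for every $\nu$ for which the right-hand side is at most one.*

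*(b) For large $d$, every $\tau\ge\tau_0$ and every deterministic sequence $\hat\Omega^\nu$, with probability at least $1-\varepsilon$,*
$$\max_{\nu\le\tau d}\|\Omega^\nu-\hat\Omega^\nu\|_\infty\ge c\,\min\{1,\;d^{-1/2}e^{(1-\varepsilon)h\tau}\}.$$

*(c) For fixed $\tau\ge\tau_0$ and large $d$,*
$$\max_{\nu\le\tau d}\mathbb E\|\Omega^\nu-\bar\Omega(\nu/d)\|_\infty\ge c\,d^{-1/2}e^{(1-\varepsilon)h\tau}.$$

Here $\|\cdot\|_\infty$ is the largest absolute entry. The Gaussian initialization satisfies the hypothesis with probability $1-o(1)$.

Part (c) shows that both $e^{C\tau}$ and $d^{-1/2}$ are necessary in the bound of [1]. In (b), the sequence $\hat\Omega^\nu$ may depend on $d$, the teacher and the initial weights, so finite-size corrections to the ODEs cannot help. Together, (a) and (b) place the loss of predictability at
$$\nu=(1+O(\varepsilon))\,\frac{d\log d}{2h}.$$

The activation in these two theorems is built for the purpose. Universality itself does not require this.

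**Theorem 3.4 (The error function).** *Let $\sigma(x)=\operatorname{erf}(x/\sqrt2)$, $p=1$ and $\Delta\ge0$. Put*
$$\eta_*=\frac{2}{\Delta+\frac2\pi\arcsin\frac13}.$$
*For all $\mathcal M,X,\phi$ and $\varepsilon>0$, there are a teacher and $\eta$ with $|\eta-\eta_*|<\varepsilon$ such that (2) $\varepsilon$-realizes $X$ and the risk displays $\phi$.*

The two constructions share one mechanism. The variance term increases the norm of a unit at a rate that depends on its overlaps with the teacher. The norm in turn changes the gradient that acts on those overlaps. This is a scalar feedback loop around a gradient flow.

Appendix A shows that one such loop suffices for arbitrary dynamics. Appendices B and D build it from a teacher. Appendix C shows that sampling noise puts the difference between two runs in an unstable cone, where it grows until it has order one.

## 4 Discussion and special cases

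### 4.1 A realizable task with no plateau

Let $X$ be the suspension flow of the toral automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, and let $\phi=\cos2\pi s$, where $s$ is the suspension coordinate. This flow is Anosov, hence structurally stable [20]. For small $\varepsilon$, the flow on $\Lambda_p$ therefore has positive entropy, a dense orbit and dense periodic orbits.

Along every orbit, $\phi$ visits $1$ and $-1$ infinitely often. Take $p=k$ and start (2) from the Gaussian initialization. The overlap $M_{j1}$ then swings between nearly $-1$ and nearly $1$ forever, and the risk is bounded but has no limit. This happens even for $\Delta=0$.

### 4.2 The other regions of the diagram

The other limiting equations of [1] cannot behave in this way. For $\kappa+\delta>0$ they are a gradient flow of the risk. For $-1/2<\kappa+\delta<0$, the block $M$ is constant and $\dot Q$ is positive semidefinite. In both cases every recurrent orbit is a fixed point.

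### 4.3 Scope of the examples

Our teachers have linearly dependent units, the constants are not explicit, and the attractors lie far from zero risk. The results do not contradict the plateaus observed in [1] for orthonormal teachers.

In Theorem 3.2 the activation is not monotone, and $\Lambda_p$ attracts within the symmetric system. Theorem 3.3 assumes no symmetry.

In Theorem 3.4 the attractor is small, though independent of $d$, and we do not show that it attracts a random initialization. That theorem extends verbatim to any $p$ on the invariant set where all student units coincide. We claim no stability transverse to that set.

## 5 Conclusion

The learning term and the variance term each generate monotone dynamics, but their sum can imitate any flow. A general convergence theorem on the plateau line therefore needs assumptions on the teacher, even for the error function. Without further assumptions, the exponential error bound of [1] has the right form. Whether orthonormal teachers with the error function exclude chaos remains open.

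# Appendix

## A Gradient flows with one feedback loop

We use three classical results.

**(P1) Persistence** [17, 19]. A normally attracting $C^2$ manifold persists under $C^2$-small perturbations of the vector field. The new manifold is normally attracting and $C^2$-close to the old one. A given compact subset of the basin stays in the basin. Thus Definition 3.1 describes an open property.

**(P2) Slow manifolds** ([18], combined with (P1)). Consider the smooth system
$$\dot y=Y(y,\xi,\vartheta),\qquad \vartheta^a\dot\xi=-A(\xi-H(y))+\vartheta R(y,\xi,\vartheta),$$
where $a\in\{1,2\}$ and $A$ is a positive diagonal matrix. Suppose that $\dot y=Y(y,H(y),0)$ has a normally attracting manifold $\Lambda$. Then the full system has one for small $\vartheta>0$. As $\vartheta\to0$, it converges in $C^2$ to the graph of $H$ over $\Lambda$, and the induced vector field converges in $C^1$. Any given $(y,\xi)$ with $y$ in the basin of $\Lambda$ lies in its basin for small $\vartheta$.

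**(P3) Embedding** [15, Theorem 3]. Let $N=2\dim\mathcal M+1$. For generic $(X,\phi)$, the map $(\phi,X\phi,\dots,X^{N-1}\phi)$ embeds $\mathcal M$ in $\mathbb R^N$.

**Lemma A.1.** *There is a polynomial $G$ with $G(0)\neq0$ such that the equation*
$$u^{(N)}=G(u,\dot u,\dots,u^{(N-1)}) \tag{A.1}$$
*$\varepsilon$-realizes $X$, with $|u-\phi|<\varepsilon$ on $\Lambda$ and with the origin in the basin of $\Lambda$.*

*Proof.* After a small perturbation of $(X,\phi)$, the map $\iota$ in (P3) is a smooth embedding. Choose a smooth $G_0$ with $G_0\circ\iota=X^N\phi$. For every $G$ equal to $G_0$ on $\Lambda=\iota(\mathcal M)$, this manifold is invariant and carries the flow of $X$.

*Attraction.* Along an orbit in $\Lambda$, the adjoint linearized equation for $G_0$ is
$$\dot a=-(0,a_1,\dots,a_{N-1})-a_N\nabla G_0 .$$
It preserves the bundle $E=(T\Lambda)^\perp$. For $\mu>0$, define a quadratic form on $E$ by
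$$\Gamma(a(0))=\int_0^1e^{-2\mu t}a_N(t)^2\,dt.$$
If $a_N$ vanishes on $[0,1]$, the equation gives successively $a_{N-1}=\dots=a_1=0$. Hence $\Gamma$ is positive definite. Differentiating along a solution gives $\dot\Gamma\ge2\mu\Gamma-a_N^2$.

Let $\mathbf k$ be the smooth section of $E$ with $\Gamma(\mathbf k,a)=a_N$ for all $a\in E$. Choose $G$ with $G=G_0$ and $\nabla G=\nabla G_0-\mathbf k$ on $\Lambda$. This adds $a_N\mathbf k$ to $\dot a$, and therefore adds $2a_N^2$ to $\dot\Gamma$. Now $\dot\Gamma\ge2\mu\Gamma$. By duality the normal bundle contracts at rate $\mu$. For large $\mu$, the manifold is normally attracting.

*The origin.* Suppose that the origin is not in the basin. Take a solution $u(t)$, $t\ge1$, that lies in the basin but not on $\Lambda$. Extend it smoothly to $[0,\infty)$ with $u=t^N$ near zero, and consider the curve $J(t)=(u,\dots,u^{(N-1)})$.

We have $N\ge3$ and $\operatorname{codim}\Lambda\ge2$. By multijet transversality, a perturbation of the middle piece of $u$ makes $J$ an injective immersion that avoids $\Lambda$. Modify $G$ near $J([0,1])$, away from the compact set $\Lambda\cup J([2,\infty))$, so that $G(J(t))=u^{(N)}(t)$ for all $t$. Then $J$ is the orbit of the origin, and it converges to $\Lambda$.

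Finally, approximate $G$ in $C^2$ on a large ball by a polynomial with $G(0)\ne0$, and apply (P1). ∎

Write $\mathbf 1=(1,\dots,1)$.

**Lemma A.2.** *Each of the following classes contains a system that $\varepsilon$-realizes $X$.*

*(I) $\dot m=\nabla\mathcal W(m)+\ell(m)v$, where $\mathcal W$ is a polynomial with no terms of degree below two, $\ell$ is affine, $v$ is a constant vector, and $\ell(0)v\ne0$. Moreover, the origin is in the basin, the first coordinate is within $\varepsilon$ of $\phi$ on $\Lambda$, and $\ell$ displays $\phi$.*

*(II) $\dot y=-Dy+\xi\mathbf 1$, $\dot\xi=H(y)$, where $D$ is diagonal and $H$ is a polynomial. Moreover, $\mathbf 1\cdot y$ displays $\phi$.*

*Proof.* Start from Lemma A.1. For large $L$, put $D=\operatorname{diag}(L+1,\dots,L+N)$ and
$$y_i=L^{1-N}\prod_{j\ne i}(\partial_t+L+j)\,u,\qquad \xi=L^{1-N}\prod_{j}(\partial_t+L+j)\,u .$$
Then $\dot y=-Dy+\xi\mathbf 1$ identically. By Lagrange interpolation, $y$ is an invertible linear function of $(u,\dots,u^{(N-1)})$. When $u,\dots,u^{(N)}$ are bounded, both $y_i$ and $\xi/L$ equal $u+O(1/L)$.

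For (II), consider $u^{(N+1)}=-(\operatorname{tr}D)(u^{(N)}-G)$. By (P2), it $\varepsilon$-realizes $X$ for large $L$. The two leading terms of $L^{N-1}\dot\xi$ are $u^{(N+1)}+(\operatorname{tr}D)u^{(N)}=(\operatorname{tr}D)G$. Hence $\dot\xi$ is a polynomial in $y$ alone.

For (I), equation (A.1) says that $\xi=H(y)$ for a polynomial $H$ with $H(0)\neq0$. Put $H_0=H-H(0)$, write $m=(y,\vartheta\xi')\in\mathbb R^{N+1}$, and define
$$\mathcal W=-\tfrac12y^\top Dy-\frac{(m_{N+1}-\vartheta H_0(y))^2}{2\vartheta},\qquad \ell=H(0)+\frac{m_{N+1}}\vartheta,\qquad v=(\mathbf 1,0).$$
System (I) becomes
$$\dot y=-Dy+(H(0)+\xi')\mathbf 1+\vartheta(\xi'-H_0)\nabla H,\qquad \vartheta\dot\xi'=-(\xi'-H_0(y)).$$
Its reduced equation is (A.1), and $\ell\to H(y)$ on the slow manifold. Apply (P2). ∎

## B Proof of Theorem 3.2

### B.1 The activation

For a standard Gaussian $g$, put
$$A_j(\rho)=\mathbb E\,\sigma^{(j)}(\sqrt\rho\,g),\qquad S(\rho)=\mathbb E\,\sigma'(\sqrt\rho\,g)^2,\qquad S_1=\mathbb E\,(\sigma'^2)'(g).$$
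Then $A_j'=A_{j+2}/2$. We omit the argument when $\rho=1$. Fix a nonzero $\chi\in C_c^\infty((1,2))$ with $\chi\ge0$.

**Lemma B.1.** *There is a smooth $\sigma$, with all derivatives of positive order bounded, such that:*

1. *$A_1=0$, $A_j\ne0$ for all $j\ge2$, and $S_1\neq0$;*
2. *$S'/S<1+A_2'/A_2$;*
3. *for some scales $L_i^\pm$, we have $\sigma(L_i^\pm t)/i\to\pm\chi(t)$ as $i\to\infty$, in $L^4$ of every centered Gaussian measure.*

*Proof.* Begin with a polynomial satisfying $\sigma'(x)=x+\frac1{12}(x^2-1)-\frac16(x^3-3x)$. It has
$$A_1=0,\qquad A_2=1,\qquad A_2'=-\tfrac12,\qquad S=\tfrac{85}{72},\qquad S'=\tfrac{38}{72},\qquad S_1=\tfrac16 .$$
Condition 2 holds because $38/85<1/2$.

Cut this polynomial off far from the origin, and add $\sum_{j\ge j_0}(-1)^j\lfloor j/2\rfloor\,\chi(x/j!)$ with $j_0$ large. The derivatives are now bounded, and the six quantities above have changed arbitrarily little. A small compactly supported correction restores $A_1=0$.

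Next, $A_j=\mathbb E[\sigma(g)\mathrm{He}_j(g)]$, where $\mathrm{He}_j$ is the Hermite polynomial. For each $j\ge2$, this functional is nonzero on the Fréchet space of smooth corrections supported in $[0,1]$ that preserve $A_1=0$. By Baire's theorem, an arbitrarily small correction makes all these $A_j$ nonzero.

For condition 3, take $L_i^+=(2i)!$ and $L_i^-=(2i+1)!$. After rescaling and division by $i$, one summand is exactly $\pm\chi(t)$. The remainder tends to zero pointwise and is bounded by $C(1+|t|)$. ∎

### B.2 From teachers to relaxed equations

All $L^q$ norms below refer to $z\sim\mathcal N(0,I_n)$.

**Lemma B.2.** *For every $F\in L^4$, one can choose a teacher and $\eta>0$ so that the* coupling *$\eta+\|\eta f-F\|_4$ is arbitrarily small. The first $n$ teacher vectors may be taken to be the standard basis.*

*Proof.* Suppose that $\psi\in L^{4/3}$ is orthogonal to every $\chi(b\cdot z)$. For $j\ge0$ and $b\neq0$,
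$$0=\int_0^\infty\mathbb E[\psi\,\chi(s\,b\cdot z)]\frac{ds}{s^{j+1}}=\mathbb E[\psi\,(b\cdot z)^j1_{b\cdot z>0}]\int\chi(t)\frac{dt}{t^{j+1}}.$$
Using $b$ and $-b$, we find that $\psi$ is orthogonal to all polynomials, so $\psi=0$. The functions $\chi(b\cdot z)$ therefore span a dense subspace of $L^4$.

Approximate $F$ by a sum $a\sum_r\pm\chi(b_r\cdot z)$ with $a>0$, allowing repetitions. Take the teacher vectors $L_i^\pm b_r$ together with the standard basis, and let $\eta=ak/i$. As $i\to\infty$, we have $\eta\to0$, and $\eta f$ converges to the chosen sum. ∎

Let $\Psi^0$ be the *decoupled* field, obtained by putting $e=F(z)$ in (2). We work where the $m_j$ are bounded and $\rho$ is entrywise close to the identity.

Expanding $\hat f$ and $\hat f^2$ writes each entry of $\Psi-\Psi^0$ as an average, over two further student indices, of functions of at most four units. By Gaussian differentiation and Hölder's inequality, the $C^2$ norms of these functions tend to zero with the coupling. Thus
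$$\Psi\to\Psi^0\ \text{ in }C^2,\ \text{ uniformly in }p. \tag{B.1}$$
Likewise, up to an additive constant, $\eta\mathcal R\to-\mathbb E[F\hat f]$.

The learning terms of $\Psi^0$ are linear in $F$, and its variance term is linear in $F^2$. These two can be prescribed independently. Let $\mathsf S$ be a compactly supported distribution on $\mathbb R^n$, and let $\mathsf T$ be a compactly supported positive measure. Put
$$U(m,\rho)=\langle\mathsf S,\mathbb E_g\,\sigma(m\cdot z+\sqrt\rho\,g)\rangle,\qquad U_j=U(m_j,\rho_{jj}),$$
and consider the *relaxed equations*
$$\dot m_j=\nabla_mU_j,\qquad \dot\rho_{jl}=2\rho_{jl}(\partial_\rho U_j+\partial_\rho U_l)+\langle\mathsf T,\mathbb E_g\,\sigma'(\lambda_j)\sigma'(\lambda_l)\rangle . \tag{B.2}$$

**Lemma B.3.** *There are $\theta>0$ and a continuous, compactly supported $F$ such that $\theta^{-1}\Psi^0$ is arbitrarily $C^2$-close to (B.2), and $\theta^{-1}\mathbb E[F\sigma(\lambda_j)]$ is arbitrarily close to $U_j$, on any given compact set.*

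*Proof.* By mollification, we may suppose that $\mathsf S$ and $\mathsf T$ have densities $F_1,F_2\in C_c^\infty$ with respect to the Gaussian measure. After adding a small bump to $F_2$, we may suppose that $F_2>0$ on the support of $F_1$. Fix $\theta$ with $\theta F_1^2\le F_2$, and set
$$F=\theta F_1+\sqrt{2(\theta F_2-\theta^2F_1^2)}\,\sin(\omega z_1).$$
As $\omega\to\infty$, the Riemann–Lebesgue lemma gives $F\rightharpoonup\theta F_1$ and $F^2\rightharpoonup\theta F_2$. The convergence is uniform on compact families of test functions, which covers the parameter derivatives too. Finally, $\mathbb E_g[\sigma'(\lambda_j)g_l]=\rho_{jl}\mathbb E_g\sigma''(\lambda_j)$ turns the limit into (B.2). ∎

### B.3 Building the feedback loop

Take system (I) of Lemma A.2, let $n$ be its dimension, and let $\mathcal W_j$ be the homogeneous parts of $\mathcal W$. Let $B$ be large.

A distribution supported at the origin can have any finite list of moments, with all others zero. Since $A_j\ne0$ for $j\ge2$, we can choose $\mathsf S$ so that
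$$U(m,\rho)=\Big(-\frac{B^2S}{2A_2}+B\mu\Big)A_0(\rho)+\frac{2B}{A_3}A_1(\rho)\,v\cdot m+\sum_{j\ge2}\frac{A_j(\rho)}{A_j}\mathcal W_j(m).$$
Let $\mathsf T$ be an atom of mass $B^2$ at the point $z_0/B$. The number $\mu$ and the vector $z_0$ are chosen below.

Write $\rho_{jl}=\delta_{jl}+\xi_{jl}/B$. Taylor expansion of (B.2), using $A_1=0$, gives
$$\begin{aligned}
\dot m_j&=\nabla\mathcal W(m_j)+\xi_{jj}\,v+O(1/B),\\
B^{-2}\dot\xi_{jj}&=-a\,\xi_{jj}+2\mu A_2+(4v+S_1z_0)\cdot m_j+O(1/B),\\
B^{-2}\dot\xi_{jl}&=-(S-A_2^2)\,\xi_{jl}+O(1/B)\qquad(j\ne l).
\end{aligned} \tag{B.3}$$
Each remainder is $1/B$ times a smooth function of the variables and of $1/B$. For the last line we used
$$\mathbb E_g\sigma'(\lambda_j)\sigma'(\lambda_l)=A_2^2\xi_{jl}/B+O(B^{-2})\qquad\text{at }z=z_0/B.$$

The constant $a=S(1+A_2'/A_2)-S'$ is positive by Lemma B.1. Also $S=\sum_{j\ge0}A_{j+1}^2/j!>A_2^2$. Since $A_2$ and $S_1$ are nonzero, we can choose $\mu$ and $z_0$ so that the second line of (B.3) is $-a(\xi_{jj}-\ell(m_j))+O(1/B)$.

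On symmetric states, (B.3) now has the form (P2), with reduced equation (I). For large $B$ it $\varepsilon$-realizes $X$, and its basin contains $m=0$, $\xi=0$, which is the state $M=0$, $Q=I_p$. Moreover,
$$-U_j=\text{const}+\tfrac14BS\,\big(\xi_{jj}+O(1/B)\big),$$
so $-U_j$ displays $\phi$.

Fix $B$. Then choose $F$ by Lemma B.3, and finally choose the teacher and $\eta$ by Lemma B.2. By (P1) and (B.1), all three assertions of the theorem hold for every $p$.

It remains to check that $\Lambda_p$ consists of genuine Gram matrices. In the decoupled symmetric system, $\dot\rho_{12}$ is strictly decreasing in $\rho_{12}$. At $\rho_{12}=0$ it equals $\mathbb E[F^2(\mathbb E_g\sigma'(\lambda_1))^2]$. This is positive for $m\ne0$, because the Gaussian smoothing of $\sigma'$ is analytic and nonzero. No orbit of the invariant manifold stays at $m=0$, because $\ell(0)v\ne0$. Hence $0<\rho_{12}<\rho_{11}$ on that compact manifold. These inequalities persist at small coupling, and they make $\rho$ positive definite for every $p$. ∎

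## C Proof of Theorem 3.3

Apply Appendix B to the flow of Section 4.1 with high accuracy, and stop once $F$ is fixed. The teacher will be chosen last. Until the final step, constants are independent of $p$, $d$ and the initial weights, and also of the teacher once the coupling is small. Error terms that vanish as $d\to\infty$ may depend on the teacher.

We use the coordinates $\Omega_j=(m_j,\rho_{jj})$ and $\rho_{jl}$, $j\ne l$. On bounded sets they are bi-Lipschitz equivalent to the entries of $\Omega$, uniformly in $p$. Besides $\|\cdot\|_\infty$ we use the averaged norm
$$\|Z\|_{\rm av}^2=\frac1p\sum_j|Z_j|^2+\frac1{p^2}\sum_{j\ne l}Z_{jl}^2 .$$
By Jensen's inequality and the averaging structure behind (B.1), $\Psi$ is Lipschitz in both norms. The Lipschitz constants of $\Psi-\Psi^0$ tend to zero with the coupling.

### C.1 An expanding cone

In the decoupled system, each $\Omega_j$ follows the same autonomous flow $\varphi^t$. By Appendix B, this flow has a normally attracting manifold $\Lambda$ whose basin contains $(0,1)$. On $\Lambda$ its field is $C^1$-close to $\theta X$. Put $h=\theta\log\frac{3+\sqrt5}2$.

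Hyperbolicity and its rates are stable under $C^1$ perturbation [20]. Hence the ambient space has a continuous invariant splitting $E^u\oplus E^{cs}$ over $\Lambda$, with $\dim E^u=1$ and
$$C^{-1}e^{(1-\varepsilon/2)ht}\le\|D\varphi^t|_{E^u}\|\le Ce^{(1+\varepsilon/2)ht},\qquad\|D\varphi^t|_{E^{cs}}\|\le C .$$
The bundle $E^{cs}$ contains the stable, flow and normal directions.

By the last line of (B.3), the interval $I=[-1/B,1/B]$ is strictly trapping and contracting for each $\rho_{jl}$. This holds whenever $\Omega_j$ and $\Omega_l$ are near $\Lambda$ or near the orbit of $(0,1)$.

Fix a large integer $T$. Let $G_-$ and $G_+$ be the lower and upper bounds on the expansion at $t=T$. Let $\pi$ be a smooth matrix field near $\Lambda$ that closely approximates the projection onto $E^u$ along $E^{cs}$. For two states with difference $Z=\Omega'-\Omega$, define, in either norm,
$$\mathsf u=\|(\pi_{\Omega_j}Z_j)_j\|,\qquad \mathsf s=\|((1-\pi_{\Omega_j})Z_j)_j\|+\vartheta\|(Z_{jl})_{j\ne l}\|.$$
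The decoupled time-$T$ map satisfies $|Z_{jl}^+|\le|Z_{jl}|+C_T(|Z_j|+|Z_l|)$, and we take $\vartheta=1/(2C_T)$.

Let $\mathcal N$ be a small trapping neighborhood of $\Lambda$. Let $\mathcal T$ be the set of states with all $\Omega_j\in\mathcal N$ and all $\rho_{jl}\in I$. By Taylor's formula there is $r_0>0$ such that, for states in $\mathcal T$ with $\|Z\|_\infty\le r_0$, the time-$T$ map satisfies
$$G_-\mathsf u-(\mathsf u+\mathsf s)\le\mathsf u^+\le G_+\mathsf u+(\mathsf u+\mathsf s),\qquad \mathsf s^+\le K(\mathsf u+\mathsf s). \tag{C.1}$$
The constant $K$ does not depend on $T$, because $D\varphi^t$ is bounded on $E^{cs}$. The inequalities hold with room to spare for $\Psi^0$, so they also hold for $\Psi$ at small coupling.

Put $G=e^{(1-\varepsilon)hT}$ and $\beta^2=4(K+1)/G_-$. Take $T$ so large that $\beta$ is small, that $2(K+1)<G\le G_--K-1$, and that $G_++K+1\le e^{(1+\varepsilon)hT}$. Then (C.1) gives
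$$\mathsf u^+-\mathsf s^+\ge G(\mathsf u-\mathsf s),\qquad \mathsf u^++\mathsf s^+\le e^{(1+\varepsilon)hT}(\mathsf u+\mathsf s). \tag{C.2}$$
The time-$T$ map sends $\mathcal T$ into itself with a uniform margin. For small $r$, all the allowed initial states enter $\mathcal T$, with a margin, at a common time $i_0T$ with $i_0\ge1$.

### C.2 Noise over one block, and the upper bound

While the state is bounded, (1) gives
$$\Omega^{\nu+1}-\Omega^\nu=d^{-1}\big(\Psi(\Omega^\nu)+\Xi^\nu+O(1/d)\big),$$
where the $\Xi^\nu$ are martingale differences. Indeed, the exact variance term carries the factor $|x^\perp|^2/d$, where $x^\perp$ is the part of $x$ orthogonal to the teacher. It multiplies an average of terms that each depend on at most four directions of $x^\perp$. Replacing it by one thus changes the conditional mean by $O(1/d)$.

The entries of $\Xi^\nu$ have bounded moments of every order for a fixed teacher. Their second moments are at most $C+o(1)$, since $\mathbb Ee^4\le C$.

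Consider a block of $Td$ steps, and compare SGD with the ODE started at the same state. Stop if they separate by a small constant. Burkholder's inequality, a union bound over the polynomially many entries, and Grönwall's lemma show that the error satisfies
$$\|\text{error}\|_\infty\le d^{-1/2+\varepsilon/2}\quad\text{throughout the block, with probability }1-O(d^{-1}). \tag{C.3}$$
Doob's inequality and Grönwall's lemma in the averaged norm give, for the stopped process,
$$\mathbb E\|\text{error}\|_{\rm av}\le C_T/\sqrt d . \tag{C.4}$$

Only $O(\log d)$ blocks are needed. We may therefore assume that (C.3) holds in all of them, so that SGD is in $\mathcal T$ at every block time from $i_0T$ on.

Compare SGD with $\bar\Omega$ in the sup norm. By (C.2) and (C.3), each block multiplies $\mathsf u+\mathsf s$ by at most $e^{(1+\varepsilon)hT}$ and adds $O(d^{-1/2+\varepsilon/2})$. In the range of times in (a), the resulting bound stays below $r_0$. This proves (a).

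### C.3 Two runs enter the cone

Let $Z$ be the difference between two independent runs from the same weights. Over a fixed number $i$ of blocks, (C.3) allows us to linearize:
$$Z^{iTd}=\frac1d\sum_{\nu<iTd}\mathcal J_\nu\,(\Xi'^\nu-\Xi^\nu)+o(d^{-1/2})\quad\text{in the sup norm}. \tag{C.5}$$
Here $\mathcal J_\nu$ is the deterministic linearized propagator along $\bar\Omega$. Its rows have bounded $\ell^1$ norm.

Up to $o(1)$, the conditional covariances of the $\Xi^\nu$ equal their limiting values along $\bar\Omega$. Let $V(i)$ be the centered Gaussian array whose covariance is that of $\sqrt d$ times the leading term of (C.5), computed with these values. By the martingale central limit theorem [21, Corollary 3.1], the law of $\sqrt d\,Z_j^{iTd}$ approaches that of $V_j(i)$. The convergence is uniform in $j$ and in the initial state, since the fourth moments are uniformly bounded.

We first study $V(i)$ for the decoupled system. A linear combination of the increments of one unit has the form
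$$\sigma'(\lambda)F(z)\,\big[a\cdot z+a_0\,(2g+\sigma'(\lambda)F(z))\big].$$
If it is constant, it is zero, since $F$ has compact support. Fix $z$ with $F(z)\ne0$. As $\sigma'$ is bounded and has unbounded support, letting $g$ grow forces $a_0=0$. Varying $z$ then gives $a=0$. By compactness, the covariance of each $V_j(i_0)$ is bounded below.

Let $\varsigma_u(i)$ and $\varsigma_s(i)$ be the $L^2$ norms of $\mathsf u$ and $\mathsf s$ for the difference $V(i)$, in the averaged norm and with base point $\bar\Omega(iT)$. Put $\varsigma=\varsigma_u+\varsigma_s$.

By the linearized single-unit version of (C.2), some direction of each $V_j(i_0)$ is expanded by a factor of order at least $G^{i-i_0}$. Later Gaussian increments are independent and only increase the covariance. Hence
$$\varsigma(i)\ge c\,G^i .$$
Each block adds noise of bounded size. Once $\varsigma$ exceeds that size, (C.1) and Minkowski's inequality give
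$$\varsigma_u^+\ge G_-\varsigma_u-2\varsigma,\qquad \varsigma_s^+\le(K+1)\varsigma .$$
As long as $\varsigma_u<\varsigma_s$, the total $\varsigma$ grows by a factor at most $2(K+1)<G$ per block. This can last only a bounded number of blocks. Once $\varsigma_u\ge\varsigma_s$, the same inequalities give $\varsigma_s\le\beta^2\varsigma_u$ at all later blocks.

We can thus fix $i_1$ at which $\varsigma_s\le\beta^2\varsigma_u$ and $\varsigma_u$ is as large as we wish. Now fix the teacher, with coupling so small that the true system satisfies $\varsigma_s\le2\beta^2\varsigma_u$ at $i_1$ and has $\varsigma_u$ at least half as large. This is possible uniformly in $p$, because propagators and covariances converge over a fixed time.

At block $i_1$, Markov's inequality and (C.5) give
$$\mathbb P(\sqrt d\,\mathsf s>\beta\varsigma_u)\le C\beta+o(1).$$
To bound $\mathsf u$ from below, let $\varsigma_j^2=\mathbb E|\pi V_j|^2$, and call unit $j$ small if $\sqrt d\,|\pi Z_j|\le6\beta\varsigma_j$. By Gaussian anti-concentration,
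$$\varsigma_j^2\,\mathbb P(j\text{ is small})\le C\beta\varsigma_j^2+o(1),$$
where $C$ depends only on $n$. By Markov's inequality, with probability at least $1-2C\beta-o(1)$ the small units carry at most half of $\sum_j\varsigma_j^2$. In that case $\sqrt d\,\mathsf u\ge3\beta\varsigma_u$. We conclude that
$$\mathbb P\big(\mathsf u-\mathsf s\ge2\beta\varsigma_u/\sqrt d\ \text{ at block }i_1\big)\ge1-C\beta-o(1). \tag{C.6}$$

### C.4 The lower bound

Let $\Theta_i=\mathsf u-\mathsf s$ for the two runs at block $i$. Until their sup distance exceeds $r_0$, (C.2) and (C.4) give $\Theta_{i+1}\ge G\Theta_i-R_{i+1}$, where $R_i\ge0$ and $\mathbb ER_i\le C_T'/\sqrt d$. Therefore
$$\Theta_i\ge G^{i-i_1}\Big(\Theta_{i_1}-\sum_{j=1}^{i-i_1}G^{-j}R_{i_1+j}\Big).$$
We choose $i_1$ above so that $\varsigma_u\ge C'_T/\beta^2$. By Markov's inequality, with probability at least $1-\beta$ the sum never exceeds $\beta\varsigma_u/\sqrt d$.

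Combine this with (C.6), and use $\Theta_i\le C\|Z\|_\infty$. For small $\beta$ and large $d$, with probability at least $1-\varepsilon^2$,
$$\max_{\nu\le\tau d}\|\Omega^\nu-\Omega'^\nu\|_\infty\ge2c\,\min\{1,d^{-1/2}e^{(1-\varepsilon)h\tau}\}\qquad\text{for all }\tau\ge\tau_0=i_1T .$$
If the inequality in (b) fails for both runs, the triangle inequality contradicts this event. The runs are independent, so it fails for one run with probability at most $\varepsilon$. This proves (b).

For fixed $\tau$, the distance between the runs stays below $r_0$ with probability $1-o(1)$, by (C.3). The lower bound then holds at the last block time before $\tau$, which is deterministic. The triangle inequality gives (c), after decreasing $c$. ∎

## D Proof of Theorem 3.4

Here $|f|\le1$, so the student's own output cannot be neglected as it was in Appendix B. We work instead with a student of large norm, near the learning rate at which the norm diverges. Such a threshold appears already in [3].

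### D.1 Expansion at large norm

Write $q=Q_{11}$, $\alpha=m/\sqrt q$ and $\tilde\lambda=\lambda/\sqrt q$. Let $\varphi_\alpha$ be the density of $\mathcal N(0,1-|\alpha|^2)$, and define
$$\mathcal KF(\alpha,t)=\mathbb E[F(z)\varphi_\alpha(t-\alpha\cdot z)],\qquad U_F(\alpha)=\mathbb E[F\operatorname{sign}\tilde\lambda],\qquad V_F(\alpha)=\mathcal K[F^2](\alpha,0).$$
We have $U_F=\mathbb E\big[F\,\sigma\big(\alpha\cdot z/\sqrt{1-|\alpha|^2}\big)\big]$. Differentiating gives
$$2\mathcal K[Fz](\alpha,0)=(I-\alpha\alpha^\top)\nabla U_F,\qquad 2\,\partial_t\mathcal KF(\alpha,0)=\alpha\cdot\nabla U_F .$$
Since $z-\alpha\tilde\lambda$ is centered and independent of $\lambda$, equations (2) are equivalent to
$$\dot\alpha=\frac\eta{\sqrt q}\mathbb E[\sigma'(\lambda)f\,(z-\alpha\tilde\lambda)]-\frac{\eta^2\alpha}{2q}\mathbb E[\sigma'(\lambda)^2\mathcal E^2],$$
$$\dot q=2\eta\,\mathbb E[\lambda\sigma'(\lambda)\mathcal E]+\eta^2\,\mathbb E[\sigma'(\lambda)^2\mathcal E^2].$$
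Every expectation here is a sum of terms
$$\mathbb E[\psi(\lambda)F(z)]=q^{-1/2}\int\psi(\lambda)\,\mathcal KF(\alpha,q^{-1/2}\lambda)\,d\lambda$$
with $\psi$ rapidly decreasing. We expand $\mathcal KF$ in its second argument, in which it has the same parity as $F$. The leading term of $\dot q$ is proportional to $\eta I_0-2J_0$, where
$$I_0=\int\sigma'^2(\Delta+\sigma^2)=\frac2{\sqrt\pi}\Big(\Delta+\frac2\pi\arcsin\frac13\Big),\qquad J_0=\int\lambda\sigma\sigma'=\frac2{\sqrt\pi}.$$
It vanishes at $\eta=\eta_*$.

Let $F$ be odd, and suppose that $f=\vartheta F+O(\vartheta^3)$ in $L^4$. Put $q^{-1/2}=\vartheta s$ and $\eta=\eta_*+\vartheta^2\mu$. The expansion gives
$$\begin{aligned}
\dot\alpha&=\eta\vartheta^3s^2\,\big[(I-\alpha\alpha^\top)\nabla U_F-c_0s\alpha+O(\vartheta^2)\big],\\
\dot s&=-\eta\vartheta^5s^4\,\big[\mathcal H(\alpha,s)+O(\vartheta^2)\big],\\
\mathcal R&=\text{const}-\vartheta\,\big[U_F+c_5s+O(\vartheta^2)\big],
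\end{aligned} \tag{D.1}$$
where
$$\mathcal H=c_1s^2+c_2s\,\alpha\cdot\nabla U_F+c_3V_F+c_4\mu .$$
The constants depend only on $\Delta$. We use only that
$$c_0=\frac{J_0}{\sqrt{2\pi}},\qquad c_3=\frac{\eta_*}2\int\sigma'^2,\qquad c_4=\frac{I_0}{2\sqrt{2\pi}}$$
are positive. The error bounds hold with all derivatives on compact subsets of $\{|\alpha|<1,\ s>0\}$, uniformly for bounded $\mu$ and $\|F\|_4$.

Let $\mathcal V$ be the span of the functions $(b\cdot z)\sigma'(b\cdot z)$. For
$$F=\sum_{i\le k/2}a_i(b_i\cdot z)\sigma'(b_i\cdot z),$$
the teacher with the $k$ vectors $(\pm1+\vartheta ka_i/2)\,b_i$ satisfies $f=\vartheta F+O(\vartheta^3)$. By allowing zero coefficients, we may assume that the $b_i$ span $\mathbb R^n$.

### D.2 Prescribing Taylor coefficients

**Lemma D.1.** *Fix $\alpha_0$ with $0<|\alpha_0|<1$, an order of jets, and a bounded set of pairs of jets at $\alpha_0$. There is a compact subset of a finite-dimensional subspace of $\mathcal V$ on which $(U_F,V_F)$ attains every pair in the set, apart from the constant term of $V_F$.*

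*Proof.* For a multi-index $\mathbf i$, the Hermite polynomials satisfy
$$\mathcal K\,\mathrm{He}_{\mathbf i}(\alpha,t)=\alpha^{\mathbf i}\,\mathrm{He}_{|\mathbf i|}(t)\,\varphi_0(t).$$
Hence every odd polynomial is $U_{F_1}$ for an odd polynomial $F_1$. Likewise, every even polynomial is $\mathcal KF_2(\cdot,0)$ for an even polynomial $F_2$. Since $\alpha_0\ne-\alpha_0$, parity does not restrict the jets at $\alpha_0$.

The linear map from $(F_1,F_2)$ to pairs of jets is thus onto. By density, it remains onto for smooth compactly supported functions of the same parities. Discard the constant term of the second jet, and choose a linear right inverse $\mathbf j\mapsto(F_1^{\mathbf j},F_2^{\mathbf j})$.

Suppose that the given set lies in the ball of radius $R$. For $|\mathbf j|\le R+1$ and a large constant $C$, define the odd function
$$F^{\mathbf j}=F_1^{\mathbf j}+\sqrt{2\big(C+F_2^{\mathbf j}-(F_1^{\mathbf j})^2\big)}\,\sin(\omega z_1).$$
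As $\omega\to\infty$, we have $F^{\mathbf j}\rightharpoonup F_1^{\mathbf j}$ and $(F^{\mathbf j})^2\rightharpoonup C+F_2^{\mathbf j}$. Since $\mathcal K1(\cdot,0)$ is constant, the jets of $(U_{F^{\mathbf j}},V_{F^{\mathbf j}})$ converge to $\mathbf j$ uniformly. Fix a large $\omega$.

The space $\mathcal V$ is dense among the odd functions in $L^4$, because differentiation at $b=0$ produces every odd monomial. Using a partition of unity, approximate $\mathbf j\mapsto F^{\mathbf j}$ uniformly in $L^4$ by a continuous map into a finite-dimensional subspace of $\mathcal V$. The resulting map on jets is continuous and moves each point by less than one. By Brouwer's theorem, its image contains the ball of radius $R$. ∎

### D.3 Rescaling

Take system (II) of Lemma A.2 for the function $-\phi$. Let $n$ be the dimension of $y$, and let $J\ge\max(1,\deg H)$. Put
$$\alpha_0=\frac{\mathbf 1}{\sqrt{n+1}},\qquad\Sigma=I-\alpha_0\alpha_0^\top,\qquad\beta=\Sigma^{-1/2}(\alpha-\alpha_0),\qquad U_0=-\frac{c_0}2\log(1-|\alpha|^2).$$
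Then $\Sigma^{-1/2}\alpha_0=\mathbf 1$ and $(I-\alpha\alpha^\top)\nabla U_0=c_0\alpha$.

For $0<\varrho\le1$, choose $F$ and $\mu$ so that
$$U_F=U_0-\tfrac12\varrho^{J+1}\beta^\top D\beta+O(|\beta|^{J+4}),\qquad c_0\mathcal H(\alpha,1)=\varrho^JH(\beta/\varrho)+O(|\beta|^{J+4}).$$
The required jets of $U_F$ and $V_F$ are bounded as $\varrho\to0$, and $\mu$ adjusts the constant term. By Lemma D.1, we may keep $F$ in a fixed compact finite-dimensional set and $\mu$ bounded. All remainders are therefore uniform in $\varrho$.

Now set
$$\vartheta^2=\varrho^{J+3},\qquad\beta=\varrho y,\qquad s=1-\varrho^{J+2}\xi/c_0 .$$
The first bracket in (D.1) becomes $\varrho^{J+2}[\xi\alpha_0-\Sigma^{1/2}Dy+O(\varrho)]$. The second becomes $c_0^{-1}\varrho^J[H(y)+O(\varrho)]$. With $\theta=\eta\vartheta^3\varrho^{J+1}$, we obtain
$$\theta^{-1}\dot y=-Dy+\xi\mathbf 1+O(\varrho),\qquad\theta^{-1}\dot\xi=H(y)+O(\varrho),$$
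in $C^2$ on compact sets. Since $\Sigma^{1/2}\nabla U_0(\alpha_0)=c_0\mathbf 1$, the risk is
$$\mathcal R=\text{const}-c_0\vartheta\varrho\,\big(\mathbf 1\cdot y+O(\varrho)\big).$$
For small $\varrho$, Lemma A.2 and (P1) give the theorem. ∎
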